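# A converse to state evolution for Approximate Message Passing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Approximate Message Passing (AMP) algorithm debiases each matrix-vector product by subtracting a linear combination of earlier iterates. For rotationally invariant matrices, Fan proved that coefficients built from free cumulants achieve this and leave Gaussian iterates. We ask whether some other matrix has an AMP theory of its own, with different coefficients, covariances, or noise distribution.

We answer this by a classification. Consider any bounded sequence of symmetric matrices, deterministic or random. Assume only that first-order algorithms have empirical limits in which the conditional mean of each new product is linear in the earlier iterates. Apart from a degenerate case, we show that the Onsager coefficients and covariances must be given by free cumulants. The iterates must be Gaussian, up to one random scale factor shared by all algorithms, and every scale factor occurs. If the algorithms may use a vector of independent random signs, then the scale factor is 1, and the assumption holds exactly when the matrix has the same limiting dynamics as its Haar rotation. This equivalence extends to rectangular and block-structured matrices.

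For Principal Components Analysis, the classification shows that a planted vector enters the state evolution only through a sequence of conditionally free cumulants. It yields the state evolution of every model that is rotationally invariant around its signal.

## 1. Introduction

AMP algorithms arose in compressed sensing [DMM09] and in the theory of spin glasses [Bol14], and are now a standard tool of high-dimensional statistics. Given a symmetric matrix $\mathbf X\in\mathbb R^{n\times n}$ and side information $\mathbf E\in\mathbb R^{n\times k}$, such an algorithm computes

$$\mathbf u_t=u_t(\mathbf f_1,\dots,\mathbf f_{t-1},\mathbf E),\qquad \mathbf f_t=\mathbf X\mathbf u_t-b_{t1}\mathbf u_1-\dots-b_{tt}\mathbf u_t, \tag{1.1}$$

where $u_t$ acts row by row. The subtracted terms form the *Onsager correction*. When they are chosen correctly, the rows of $(\mathbf f_1,\dots,\mathbf f_t)$ are asymptotically Gaussian, with a covariance $\Sigma$ described by the *state evolution*.

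For Gaussian $\mathbf X$ this was shown in [Bol14, BM11]. For rotationally invariant $\mathbf X$, Opper, Çakmak and Winther [OCW16] predicted, and Fan [Fan22] proved, that

$$B=(b_{ts})=\sum_{j\ge0}\kappa_{j+1}\Phi^j,\qquad \Sigma=\sum_{j,l\ge0}\kappa_{j+l+2}\,\Phi^j\Delta(\Phi^l)^\top. \tag{1.2}$$

Here $\kappa_j$ are the free cumulants of the spectrum, $\Delta$ is the Gram matrix of the $\mathbf u_s$, and $\Phi$ holds their average derivatives. The rotationally invariant theory has since been extended to randomly signed delocalized matrices [DLS23, WZF22, DSL22] and to certain deterministic matrices [GJKP26].

Each of these works starts from an ensemble and analyzes its algorithm. One might expect a sufficiently different ensemble to produce a different theory, with another kind of cumulant in (1.2) or with non-Gaussian noise. We therefore ask the converse question. *Which state evolutions can the iteration (1.1) have, if nothing is assumed about the distribution of $\mathbf X$?*

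### 1.1. Contributions

An Onsager correction presupposes that the bias of $\mathbf y_t=\mathbf X\mathbf u_t$ is linear in vectors already computed. Writing capital letters for empirical limits, and $U_*$ for a possible signal, this means

$$\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1},E]\in\operatorname{span}(U_*,U_1,\dots,U_t,Y_1,\dots,Y_{t-1}). \tag{1.3}$$

We say that $\mathbf X$ has *linear bias* if this holds for every choice of non-linearities. The condition concerns first moments only, and it does not specify the coefficients. We prove the following.

1. Linear bias forces (1.2), where $\kappa_j$ are the free cumulants of some law $\mu$. The noise must have the form $\sqrt V\cdot\mathcal N(0,\Sigma)$, for a single variable $V$ that does not depend on the algorithm. A signal contributes one further law $\nu$. Every triple $(\mu,\nu,V)$ occurs (Theorem 3.3). We exclude only the case where $\mu$ is a point mass.
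2. If the side information contains a column of independent random signs, then $V=1$ and $\mu$ is the spectral law of $\mathbf X$. Linear bias is then necessary and sufficient for membership in the rotationally invariant universality class (Theorem 3.5).
3. The same equivalence holds for rectangular matrices, and whenever the coefficients may vary across finitely many blocks of coordinates (Section 4). We also obtain one state evolution theorem for all matrices invariant under block rotations that fix the signal.

To our knowledge, no converse of this kind was known. The closest work is that of Liu and Ma [LM24], who assume rotational invariance and re-derive (1.2) by recursively centering polynomials of $\mathbf X$. We use their polynomials, together with the orthogonal decomposition of the iterates that they take from [DSL22]. Our contribution is to show that the orthogonality and Gaussianity behind that calculation follow from (1.3) alone. The pair $(\mu,\nu)$ appears in the analysis of additive spikes in [DLM24]. The treelike AMP of [GJKP26] reaches other ensembles by using coordinate-dependent corrections, which we treat only for finitely many blocks.

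Our proof of Gaussianity adapts the characterization of spherical laws by linear regression, due to Hardin [Har82] and Eaton [Eat86]. The limit operator that we use is in the spirit of [BS22].

### 1.2. Organization of paper

Section 2 fixes notation and reviews cumulants. Section 3 states the results for symmetric matrices and PCA, and Section 4 states them for block-structured and rectangular matrices. Section 5 outlines the proofs, which are given in the appendices.

## 2. Preliminaries on empirical limits and cumulants

### 2.1. Notation and conventions

We write $(\mathbf x_1,\dots,\mathbf x_r)\xrightarrow{W_2}(X_1,\dots,X_r)$ if the empirical law of the rows converges in probability, in Wasserstein-2 distance, to the deterministic law of $(X_1,\dots,X_r)$. Empirical averages of continuous functions of quadratic growth then converge. A function is *admissible* if it is continuously differentiable, Lipschitz, and independent of $n$. We abbreviate $(X_1,\dots,X_{t-1})$ by $X_{<t}$.

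### 2.2. Free and conditionally free cumulants

Let $\mu$ be a compactly supported law, with free cumulants $\kappa_j$ and R-transform $R(x)=\sum_{j\ge1}\kappa_jx^{j-1}$. Define the formal series

$$q(x,\lambda)=\frac1{1+xR(x)-x\lambda},\qquad h(x,\lambda)=(\lambda-R(x))\,q(x,\lambda)=\frac{q(x,\lambda)-1}{x}. \tag{2.1}$$

The coefficients of $q$ are the polynomials of [LM24]. If $G_\mu$ is the Cauchy transform, the defining relation $G_\mu(R(x)+1/x)=x$ reads

$$\int h(x,\lambda)\,d\mu(\lambda)=0. \tag{2.2}$$

Given a second law $\nu$, define $\alpha(x)=\sum_{j\ge1}\alpha_jx^{j-1}$ by

$$\theta(x):=\int q(x,\lambda)\,d\nu(\lambda)=\frac1{1-x\alpha(x)}. \tag{2.3}$$

Equivalently, $1/G_\nu=1/G_\mu-\alpha(G_\mu)$. The numbers $\kappa_j+\alpha_j$ are the conditionally free cumulants of $(\nu,\mu)$ introduced in [BLS96]. In particular, $\alpha_1$ and $\alpha_2$ are the differences of the means and of the variances of $\nu$ and $\mu$.

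## 3. Symmetric matrices and structured PCA

### 3.1. Linear bias

**Assumption 3.1.** The symmetric matrix $\mathbf X$ and the side information $\mathbf E$ may be deterministic or random, with arbitrary dependence.

(a) $\|\mathbf X\|\le C_0$ with probability tending to one.

(b) $\mathbf E\xrightarrow{W_2}E$, and the law of $E$ has infinite support.

(c) The signal $\mathbf u_*$ is either zero, or a column of $\mathbf E$ whose limit satisfies $\mathbb E[U_*^2]=1$.

A *first-order algorithm* is an iteration

$$\mathbf u_t=u_t(\mathbf y_1,\dots,\mathbf y_{t-1},\mathbf E),\qquad \mathbf y_t=\mathbf X\mathbf u_t \tag{3.1}$$

with admissible functions $u_t$. For any deterministic coefficients $b_{ts}$, the forms (1.1) and (3.1) are related by a triangular change of variables that is admissible in both directions.

**Definition 3.2.** The pair $(\mathbf X,\mathbf E)$ has *linear bias* if, for every first-order algorithm and every $t$, there is a limit $(\mathbf y_1,\dots,\mathbf y_t,\mathbf E)\xrightarrow{W_2}(Y_1,\dots,Y_t,E)$ that satisfies (1.3).

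Any Gaussian state evolution implies linear bias. Indeed, if $(F_1,\dots,F_t)$ is a multiple of $U_*$ plus a centered Gaussian vector independent of $E$, then $\mathbb E[F_t\mid F_{<t},E]$ is linear in $(U_*,F_{<t})$.

### 3.2. Debiasing coefficients and limit covariance

Fix laws $\mu,\nu$ and a variable $V\ge0$, jointly distributed with $E$, such that $\mathbb E[V]=1$. For the iteration (1.1), set $U_t=u_t(F_{<t},E)$ and

$$\Delta_{st}=\mathbb E[U_sU_t],\qquad d_t=\mathbb E[U_tU_*],\qquad \Phi_{ts}=\mathbf 1\{s<t\}\,\mathbb E[V\,\partial_su_t(F_{<t},E)].$$

Define

$$B=\sum_{j\ge0}\kappa_{j+1}\Phi^j,\qquad m=\sum_{j\ge0}\alpha_{j+1}\Phi^jd,\qquad \Sigma=\sum_{j,l\ge0}\Phi^j\big(\kappa_{j+l+2}\Delta+\alpha_{j+l+2}\,dd^\top\big)(\Phi^l)^\top, \tag{3.2}$$

$$(F_1,\dots,F_t)=m\,U_*+\sqrt V\,Z,\qquad Z\sim\mathcal N(0,\Sigma)\text{ independent of }(E,V). \tag{3.3}$$

The sums are finite. The definition is recursive, since the quantities up to time $t$ involve only the law of $(F_{<t},E,V)$. Without a signal we have $d=0$, and $\nu$ plays no role.

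### 3.3. Main results

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $(\mathbf X,\mathbf E)$ has linear bias.*

*(a) There is a law $\mu$ on $[-C_0,C_0]$ such that*
$$n^{-1}g(\mathbf E)^\top\mathbf X^jg(\mathbf E)\to\mathbb E[g(E)^2]\int\lambda^j\,d\mu$$
*for all $j\ge0$ and all admissible $g$ with $\mathbb E[g(E)U_*]=0$.*

*Suppose $\mu$ is not a point mass. If there is a signal, let $\nu$ be the law with moments $\lim n^{-1}\mathbf u_*^\top\mathbf X^j\mathbf u_*$.*

*(b) There is a variable $V$ as in Section 3.2 such that, for all admissible $u_1,u_2,\dots$, the iteration (1.1) with the coefficients (3.2) satisfies*
$$(\mathbf f_1,\dots,\mathbf f_t,\mathbf E)\xrightarrow{W_2}(F_1,\dots,F_t,E),$$
*with the limit given by (3.3).*

*(c) Suppose other coefficients $b'$, applied to the same vectors $\mathbf u_s$, give limits with $\mathbb E[F'_s\mid F'_{<s},E]\in\operatorname{span}(U_*,F'_{<s})$ for all $s\le t$. If $U_1,\dots,U_t$ are linearly independent modulo $\operatorname{span}(U_*,F_{<t})$, then $b'_{ts}=b_{ts}$ for all $s$.*

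*Conversely, let $\mu,\nu$ be any laws on $[-C_0,C_0]$, with $\mu$ not a point mass. Let $(E,V)$ have any joint law with $E$ as in Assumption 3.1, $V\ge0$ and $\mathbb E[V]=1$. Then some deterministic sequence $(\mathbf X,\mathbf E)$ has linear bias with these parameters.*

Thus $\mu$, $\nu$ and the law of $(E,V)$ classify the possible state evolutions. A small amount of independent randomness removes $V$ and identifies $\mu$.

**Assumption 3.4.** $\mathbf E=(\mathbf E',\boldsymbol\xi)$, where $(\mathbf X,\mathbf E')$ satisfies Assumption 3.1, and $\boldsymbol\xi$ has i.i.d. uniform $\pm1$ entries independent of $(\mathbf X,\mathbf E')$.

Given $(\mathbf X,\mathbf E)$, let $\mathbf O$ be Haar distributed on the orthogonal matrices that fix $\mathbf u_*$.

**Theorem 3.5.** *Suppose the spectral distribution of $\mathbf X$ converges to a law $\mu$ that is not a point mass, and its spectral measure at the signal converges to $\nu$. Under Assumption 3.1, the matrix $\mathbf O^\top\mathbf X\mathbf O$ has the state evolution (3.2)–(3.3), with these $\mu,\nu$ and with $V=1$. Under Assumption 3.4, the following are equivalent.*

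*(i) $(\mathbf X,\mathbf E)$ has linear bias.*

*(ii) $\mathbf X$ has the state evolution (3.2)–(3.3), with these $\mu,\nu$ and with $V=1$.*

*(iii) Every first-order algorithm has the same limit on $\mathbf X$ as on $\mathbf O^\top\mathbf X\mathbf O$.*

**Remark 3.6 (PCA).** Let $\mathbf W$ be rotationally invariant and independent of $\mathbf E$, and let $\|\mathbf u_*\|^2=n$. The first claim of Theorem 3.5 covers both of the following models.

For $\mathbf X=\mathbf W+\frac\beta n\mathbf u_*\mathbf u_*^\top$, the Schur complement formula gives $1/G_\nu=1/G_\mu-\beta$. Hence $\alpha(x)=\beta$, and we recover [Fan22, Theorem 3.1(a)].

For $\mathbf X=\mathbf C^{1/2}\mathbf W\mathbf C^{1/2}$ with $\mathbf C=\mathrm{Id}+\frac\beta n\mathbf u_*\mathbf u_*^\top$, it gives $1/G_\nu=1/G_\mu-\beta R(G_\mu)$. Hence $\alpha_j=\beta\kappa_j$ for all $j$. The signal then has long memory in the mean, and it also changes the covariance.

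**Remark 3.7 (the hypothesis).** Conditioning on the earlier iterates in (1.3) cannot be dropped. Appendix C.3 gives matrices for which $\mathbb E[F_t\mid E]=0$ can always be arranged, but Theorem 3.3(b) fails. Definition 3.2 also ranges over functions of all earlier iterates and all of $\mathbf E$, including the signal, as the general theorems of [Fan22] do. We do not know whether single-iterate non-linearities would suffice.

## 4. Block-structured and rectangular matrices

Onsager coefficients differ between the two sides of a rectangular matrix, and between the blocks of a variance profile [JM13]. We now allow this.

### 4.1. Debiasing coefficients and limit covariance

Let one column of $\mathbf E$ be a label $\ell\in\{1,\dots,L\}$. Write $P_a$ both for the projection onto coordinates with label $a$ and for the indicator $\mathbf 1\{\ell=a\}$. Let $\mathcal D=\operatorname{span}(P_1,\dots,P_L)$. We modify Section 3 as follows.

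- Admissibility is required for each fixed value of the label.
- Each label has positive limiting probability, and $E$ has infinite support given each label.
- Each $P_a\mathbf u_*$ is zero or has a non-zero limit.
- The coefficients in (1.1) and (1.3) belong to $\mathcal D$.
- $\mathbf O$ is Haar distributed on the orthogonal matrices that fix $\mathbf u_*$ and commute with every $P_a$.

Let $\mathcal A$ be the algebra of non-commutative polynomials in a symbol $\lambda$ with coefficients in $\mathcal D$, and let $w^*$ be the reversal of $w\in\mathcal A$. The law $\nu$ is replaced by a linear functional on $\mathcal A$. The law $\mu$ is replaced by a $\mathcal D$-bimodule map $\tau(w)=\sum_a\tau_a(w)P_a$ with $\tau(1)=1$. We call $\tau$ *non-degenerate* if for each $a$ there is a $b$ such that

$$A=P_a(\lambda-\tau(\lambda))P_b\quad\text{satisfies}\quad\tau_b(A^*A)>0. \tag{4.1}$$

For $L=1$, this says that $\mu$ is not a point mass.

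For $s<t$, set $\Phi_{ts}=\mathbb E[V\partial_su_t\mid\ell]\in\mathcal D$. Define the lower-triangular matrix $B$ over $\mathcal D$ by

$$H=(\lambda-B)\big(\mathrm{Id}-\Phi(\lambda-B)\big)^{-1},\qquad \tau(H_{ts})=0\ \text{ for all }s\le t. \tag{4.2}$$

The inverse is a finite geometric series. The element $H_{ts}+b_{ts}$ involves only entries $b_{t's'}$ with $t'\le t$ and $t'-s'<t-s$, so (4.2) has exactly one solution. This is the equation of the $\mathcal D$-valued R-transform [Spe98].

Write

$$U_s-\sum_{r<s}\Phi_{sr}F_r=N_s+c_sU_*,\qquad c_s\in\mathcal D,\quad N_s\perp\mathcal DU_*. \tag{4.3}$$

The means and covariances in each block are specified recursively by

$$\begin{aligned}\mathbb E[P_aF_tU_*]&=\sum_s\nu(P_aH_{ts}c_s),\\ \mathbb E[P_aF_tF_{t'}]&=\sum_{s,s'}\Big(\mathbb E\big[N_s\,\tau(H_{ts}^*P_aH_{t's'})\,N_{s'}\big]+\nu(c_sH_{ts}^*P_aH_{t's'}c_{s'})\Big).\end{aligned} \tag{4.4}$$

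### 4.2. Main results

Assumption 3.1, modified as above, is in force. Let $n_a$ be the size of block $a$.

**Theorem 4.1.** *Suppose $(\mathbf X,\mathbf E)$ has linear bias. There is a map $\tau$ such that*
$$n^{-1}g(\mathbf E)^\top w(\mathbf X)g(\mathbf E)\to\mathbb E[\tau(w)g(E)^2]$$
*for all $w\in\mathcal A$ and all admissible $g$ with $g(E)\perp\mathcal DU_*$. Let $\nu(w)=\lim n^{-1}\mathbf u_*^\top w(\mathbf X)\mathbf u_*$.*

*If $\tau$ is non-degenerate, there is a variable $V\ge0$ with $\mathbb E[V\mid\ell]=1$ such that the following holds. For every iteration (1.1) with the coefficients (4.2), the limit $(F_1,\dots,F_t)$ has conditional law $\mathcal N(m^{(\ell)}U_*,V\Sigma^{(\ell)})$ given $(E,V)$, with parameters determined by (4.4).*

*In particular, $\tau$, $\nu$ and the law of $(E,V)$ determine the limit of every first-order algorithm.*

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that Assumption 3.4 holds. Then $\tau_a(w)=\lim n_a^{-1}\operatorname{Tr}P_aw(\mathbf X)$. If $\tau$ is non-degenerate, then $V=1$.*

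**Theorem 4.3.** *Suppose only that $n_a^{-1}\operatorname{Tr}P_aw(\mathbf X)\to\tau_a(w)$ and $n^{-1}\mathbf u_*^\top w(\mathbf X)\mathbf u_*\to\nu(w)$ for all $a$ and $w$. Then $(\mathbf O^\top\mathbf X\mathbf O,\mathbf E)$ has linear bias with parameters $\tau,\nu$. If $\tau$ is non-degenerate, then $V=1$.*

### 4.3. Rectangular matrices

Let $\mathbf W\in\mathbb R^{n_1\times n_2}$ have bounded norm, with $n_1/n_2\to\gamma\in(0,\infty)$. Suppose its singular value distribution converges to a law other than $\delta_0$. Consider all iterations

$$\mathbf u_t=u_t(\mathbf y_{<t},\mathbf E),\quad \bar{\mathbf y}_t=\mathbf W^\top\mathbf u_t,\quad \bar{\mathbf u}_t=\bar u_t(\bar{\mathbf y}_{\le t},\bar{\mathbf E}),\quad \mathbf y_t=\mathbf W\bar{\mathbf u}_t,$$

where the stacked side information satisfies Assumption 3.4 with no signal.

**Corollary 4.4.** *The following are equivalent.*

*(i) All these iterations have limits, and*
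$$\mathbb E[\bar Y_t\mid\bar Y_{<t},\bar E]\in\operatorname{span}(\bar U_{<t},\bar Y_{<t}),\qquad \mathbb E[Y_t\mid Y_{<t},E]\in\operatorname{span}(U_{\le t},Y_{<t}).$$

*(ii) They have the same limits on $\mathbf W$ as on $\mathbf O_1^\top\mathbf W\mathbf O_2$, for independent Haar matrices $\mathbf O_1,\mathbf O_2$.*

*Proof.* Take $L=2$ and $\mathbf X=\begin{pmatrix}0&\mathbf W\\ \mathbf W^\top&0\end{pmatrix}$. An algorithm for $\mathbf X$ is an iteration of the above form in which $\bar u_t$ ignores $\bar y_t$. Conversely, each step above consists of two steps for $\mathbf X$, with inputs supported on one block. So (i) is linear bias for $\mathbf X$. The traces $\tau$ are determined by the singular values and are non-degenerate. Now apply Theorems 4.1–4.3. ∎

Under the moment conditions of [Fan22, Corollary 5.4], the limits in (ii) are those described there by rectangular free cumulants.

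## 5. Proof ideas

We place the limits of all algorithms on one probability space, where $\mathbf X$ becomes a self-adjoint operator $\mathsf X$. The argument rests on our freedom to choose the next input.

Suppose an input $K$ is orthogonal to everything computed so far. Linear bias and self-adjointness imply that the conditional mean of $\mathsf X^jK$ is a multiple of $K$. A linear map that has every vector as an eigenvector is a scalar, so all such inputs have one common spectral measure $\mu$. Removing the bias amounts to centering certain polynomials of $\mathsf X$ under $\mu$, and the centering equation is (2.2). The free cumulants, whose origin is discussed in [Fan22, Remark 2.2], therefore require no Haar measure.

For Gaussianity, we supply two inputs in succession. If the unpredictable parts of the two outputs are uncorrelated, linear bias makes the second conditionally centered given the first. This holds for all linear combinations of inputs, so the unpredictable parts have a spherically symmetric law. They span an infinite-dimensional space, and are therefore Gaussian up to a random scale. Inputs depending only on $E$ are available at every time, which makes this scale the same for all algorithms.

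For Haar-rotated matrices, the usual conditioning argument now has only to establish linear bias. The classification supplies all coefficients and covariances.

## Appendix A. Proof of the classification

We prove Theorem 4.1. On a first reading one may take $L=1$ and $\mathcal D=\mathbb R$.

### A.1. The limit operator

Call a vector *computable* if it is an admissible function of $\mathbf E$ and the outputs of some algorithm. Finitely many algorithms can be run in succession as one algorithm. So any finite family of computable vectors has a joint limit, and these limits are consistent. By Kolmogorov's extension theorem, they are realized on one probability space.

The limits form a linear subspace of $L^2$. If $\mathbf u$ has limit $U$, let $\mathsf XU$ be the limit of $\mathbf X\mathbf u$. Passing to the limit in $\|\mathbf X\mathbf u\|\le C_0\|\mathbf u\|$ and $\mathbf u^\top\mathbf X\mathbf u'=(\mathbf X\mathbf u)^\top\mathbf u'$ shows that $\mathsf X$ is well defined, bounded and symmetric. We extend it to the closure. Write $wU$ for $w(\mathsf X)U$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$.

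A *history* consists of the first $t\ge0$ steps of an algorithm. For a history, let $\mathcal F_t=\sigma(E,Y_1,\dots,Y_t)$, and let $\mathcal L_t$ be the admissible functions of these variables. Set

$$\mathcal V_t=\mathcal D\text{-span}(U_*,U_1,\dots,U_t,Y_1,\dots,Y_t),\qquad \mathcal K_t=L^2(\mathcal F_t)\ominus\mathcal V_t.$$

These spaces are invariant under $\mathcal D$. The space $\mathcal L_t$ is dense in $L^2(\mathcal F_t)$ and contains the finite-dimensional space $\mathcal V_t$. Hence $\mathcal L_t\cap\mathcal K_t$ is dense in $\mathcal K_t$.

Any $U\in\mathcal L_t$ can be the next input, so linear bias states that

$$\mathbb E[\mathsf XU\mid\mathcal F_t]\in\mathcal V_t+\mathcal DU. \tag{A.1}$$

### A.2. The common spectral law

**Lemma A.1.** *There is a map $\tau$ such that, for every history and every $w\in\mathcal A$,*

$$\mathbb E[wU\mid\mathcal F_t]\in\mathcal V_t\ \ \text{for }U\in\mathcal V_t,\qquad \mathbb E[wK\mid\mathcal F_t]=\tau(w)K\ \ \text{for }K\in\mathcal K_t.$$

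*Proof.* We first show that

$$\mathbb E[wU\mid\mathcal F_t]\in\mathcal V_t+\mathcal DU\qquad\text{for all }U\in\mathcal L_t. \tag{A.2}$$

We induct on the degree of a monomial $w$, for all histories at once. Degree zero is trivial. For $w=w'\lambda P_b$, extend the history by $U_{t+1}=P_bU$. Then $wU=w'Y_{t+1}$, and the induction hypothesis gives

$$\mathbb E[wU\mid\mathcal F_{t+1}]\in\mathcal V_{t+1}\subset\mathcal V_t+\mathcal DU+\mathcal DY_{t+1}.$$

Conditioning on $\mathcal F_t$ and applying (A.1) proves (A.2). The first claim is the special case $U\in\mathcal V_t$.

For $K\in\mathcal K_t$ and $U\in\mathcal V_t$, the first claim gives $\langle wK,U\rangle=\langle K,w^*U\rangle=0$. If moreover $K\in P_a(\mathcal L_t\cap\mathcal K_t)$, then (A.2) yields

$$\mathbb E[wK\mid\mathcal F_t]\in(\mathcal V_t+\mathbb RK)\cap\mathcal V_t^\perp=\mathbb RK.$$

So every vector of $P_a(\mathcal L_t\cap\mathcal K_t)$ is an eigenvector of the linear map $K\mapsto\mathbb E[wK\mid\mathcal F_t]$. This map is therefore a scalar on that space, and by density on $P_a\mathcal K_t$.

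The space $P_a\mathcal L_0$ is infinite-dimensional by the support assumption, so it contains some $g\ne0$ orthogonal to $\mathcal V_t$. The scalar equals $\langle g,wg\rangle/\langle g,g\rangle$. Since also $g\in\mathcal K_0$, it agrees with the scalar for the empty history, which we call $\tau_a(w)$. This formula also shows that $\tau$ is a unital $\mathcal D$-bimodule map. ∎

Taking $t=0$ proves the first assertion of Theorem 4.1. Now define the *innovations* $J_s=Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}]$, and set

$$\mathcal G_t=\mathcal D\text{-span}(U_*,J_1,\dots,J_t),\qquad \mathcal M_t=L^2(\mathcal F_t)\ominus\mathcal G_t.$$

By (A.1), $\mathcal G_t\subset\mathcal V_t$. Since $\mathcal DJ_t\perp L^2(\mathcal F_{t-1})$, we have $\mathcal M_{t-1}\subset\mathcal M_t$.

**Lemma A.2.** *For all $N,N'\in\mathcal M_t$ and $w\in\mathcal A$,*

$$\langle N',wN\rangle=\langle N',\tau(w)N\rangle,\qquad \langle N,wU_*\rangle=0.$$

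*Proof.* For $t=0$ we have $\mathcal M_0=\mathcal K_0$, and Lemma A.1 applies. For $t\ge1$, decompose $\mathcal M_t=(\mathcal M_t\cap\mathcal V_t)\oplus\mathcal K_t$.

Any $N\in\mathcal M_t\cap\mathcal V_t$ is an $\mathcal F_{t-1}$-measurable variable plus $\delta J_t$, for some $\delta\in\mathcal D$. Then $0=\langle N,\delta J_t\rangle=\|\delta J_t\|^2$, so $N\in\mathcal M_{t-1}$. On the first summand, both identities therefore hold by induction. If $N$ or $N'$ lies in $\mathcal K_t$, they follow from Lemma A.1. Bilinearity completes the proof. ∎

### A.3. Gaussianity of the innovations

We use Freedman's theorem [Kal05, Theorem 1.31]. Suppose every finite initial segment of a random sequence $(T_0,T_1,\dots)$ has an orthogonally invariant law. Then $V=\lim_r r^{-1}\sum_{i=1}^rT_i^2$ exists almost surely, and given $V$ the $T_i$ are i.i.d. $\mathcal N(0,V)$.

**Lemma A.3.** *If $\tau$ is non-degenerate, there is a variable $V\ge0$ with $\mathbb E[V\mid\ell]=1$ such that the following holds. For every history and every $U\in\mathcal L_t$, the variable $I(U)=\mathsf XU-\mathbb E[\mathsf XU\mid\mathcal F_t]$ has conditional law $\mathcal N\big(0,V\,\mathbb E[I(U)^2\mid\ell]\big)$ given $(\mathcal F_t,V)$.*

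*Proof.* Fix $a$ and work under the conditional law given $\ell=a$, with expectation $\mathbb E_a$. Let $\mathcal I$ be the linear space of all $I(U)$, restricted to this block.

**Step 1: Conditional centering.** Let $T=I(U)$ and $T'=I(U')$ satisfy $\mathbb E_a[TT']=0$. Extend the history by the input $U$, and apply (A.1) to the next input $U'$. This gives

$$\mathbb E_a[T'\mid\mathcal F_t,T]=cT+Q,$$

where $c$ is a constant and $Q$ is $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ shows that $Q=0$. Multiplying by $T$ and averaging shows that $cT=0$. Thus $\mathbb E_a[T'\mid\mathcal F_t,T]=0$.

**Step 2: Spherical symmetry.** Let $\Psi$ be bounded and $\mathcal F_t$-measurable. Let $T,T'\in\mathcal I$ be orthogonal with equal norms, and put $T_\omega=T\cos\omega+T'\sin\omega$. The derivative $\dot T_\omega$ belongs to $\mathcal I$ and is orthogonal to $T_\omega$. By Step 1,

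$$\frac{d}{d\omega}\mathbb E_a[\Psi e^{iT_\omega}]=i\,\mathbb E_a[\Psi\,\dot T_\omega\,e^{iT_\omega}]=0.$$

So, provided $\dim\mathcal I\ge2$, the quantity $\mathbb E_a[\Psi e^{iT}]$ depends on $T\in\mathcal I$ only through $\mathbb E_a[T^2]$.

**Step 3: The scale.** Take $b$ and $A$ from (4.1), and let $\mathcal R=P_b(\mathcal L_0\cap\mathcal K_0)$. By Lemma A.1, $A$ is a non-zero multiple of an isometry on the infinite-dimensional space $\mathcal R$. The same lemma gives $Ag=P_aI(g)$ whenever $g\in\mathcal R$ is orthogonal to $\mathcal V_t$.

Let $T_0\in\mathcal I$ have unit norm. We can then choose $g_i\in\mathcal R\cap\mathcal V_t^\perp$ such that $T_0$ and the $T_i=Ag_i$ form an infinite orthonormal sequence in $\mathcal I$. By Step 2, Freedman's theorem applies to this sequence. It still applies after tilting the measure by any bounded non-negative $\mathcal F_t$-measurable density, and the limit $V=\lim r^{-1}\sum_{i=1}^rT_i^2$ is unchanged by the tilt. Hence the $T_i$ are i.i.d. $\mathcal N(0,V)$ given $(\mathcal F_t,V)$. In particular, $\mathbb E_a[V]=\mathbb E_a[T_0^2]=1$.

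**Step 4: The scale is common.** Consider two orthonormal sequences in $A\mathcal R$, arising from any two choices of history and $T_0$. Apply Gram–Schmidt to their union. Step 2 for the empty history and Freedman's theorem make the resulting sequence i.i.d. $\mathcal N(0,V')$ given some $V'$. Both original sequences are then also i.i.d. $\mathcal N(0,V')$ given $V'$. By the law of large numbers, both have $V=V'$ almost surely. ∎

### A.4. Proof of Theorem 4.1

By Lemma A.3, given $(E,V)$, the innovations of any history are independent centered Gaussians. Their variances are $V$ times a function of $\ell$. To obtain the stated form of the conditional law, it therefore suffices to show that

$$F_t\in J_t+\mathcal G_{t-1}. \tag{A.3}$$

Suppose this holds at all earlier times. Gaussian integration by parts given $(E,V)$ yields, for $r<t$,

$$\mathbb E_a[J_rU_t]=\sum_{s<t}\mathbb E_a[V\partial_su_t]\;\mathbb E_a[J_rF_s].$$

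So $U_t-\sum_s\Phi_{ts}F_s$ is orthogonal to each $\mathcal DJ_r$. The variable $N_t$ of (4.3) thus lies in $\mathcal M_{t-1}$, and so do $N_1,\dots,N_{t-1}$.

In vector notation, $F=(\mathsf X-B)U$ and $U=\Phi F+N+cU_*$. Solving these equations gives

$$U=\big(\mathrm{Id}-\Phi(\mathsf X-B)\big)^{-1}(N+cU_*),\qquad F=H(N+cU_*). \tag{A.4}$$

Since $\tau(H_{ts})=0$, Lemma A.2 shows that $F_t\perp\mathcal M_{t-1}$. Equivalently, $\mathbb E[F_t\mid\mathcal F_{t-1}]\in\mathcal G_{t-1}$. Also $F_t-\mathbb E[F_t\mid\mathcal F_{t-1}]=J_t$, which proves (A.3).

Applying Lemma A.2 to (A.4) gives (4.4). Finally, every first-order algorithm can be rewritten, one step at a time, in the form (1.1) with the coefficients (4.2). Its limit is therefore determined by $\tau$, $\nu$ and the law of $(E,V)$. ∎

## Appendix B. Random signs and Haar rotations

Replacing $\mathbf X$ by zero on an event of vanishing probability, we may assume that $\|\mathbf X\|\le C_0$ always.

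### B.1. Proof of Theorem 4.2

Let $\Xi$ be the limit of $\boldsymbol\xi$. If $\mathbf x$ is a function of $(\mathbf X,\mathbf E')$ with $\|\mathbf x\|^2/n$ bounded in probability, then $n^{-1}\boldsymbol\xi^\top\mathbf x\to0$. In particular, $P_a\Xi\in\mathcal K_0$. Given $(\mathbf X,\mathbf E')$, the quantity $n^{-1}\boldsymbol\xi^\top P_aw(\mathbf X)P_a\boldsymbol\xi$ has mean $n^{-1}\operatorname{Tr}P_aw(\mathbf X)$ and variance $O(1/n)$. This identifies $\tau$.

Now fix $a$, and take $b$ and $A$ from (4.1). Choose an admissible $g(E')$, supported on block $b$ and orthogonal to $\mathcal DU_*$, such that $T=Ag$ has $\mathbb E_a[T^2]=1$. Consider the history with the single input $g$.

Let $\Psi$ be either $1$ or $e^{-T^2/4}$. Let $\boldsymbol\psi$ be the corresponding vector, which does not depend on $\boldsymbol\xi$. With $\mathbf A=A(\mathbf X)$ and $\circ$ the entrywise product, we have the exact identity

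$$\mathbb E_{\boldsymbol\xi}\|\boldsymbol\psi\circ\mathbf A\boldsymbol\xi\|^2=\sum_{i,j}\psi_i^2\mathbf A_{ij}^2=\mathbb E_{\boldsymbol\xi}\|\mathbf A^\top(\boldsymbol\psi\circ\boldsymbol\xi)\|^2.$$

The vector $\boldsymbol\psi\circ\boldsymbol\xi$ is computable, because $\xi_i=\sin(\pi\xi_i/2)$. Both squared norms are $O(n)$, so bounded convergence gives

$$\mathbb E[\Psi^2(A\Xi)^2]=\langle\Psi\Xi,\,AA^*(\Psi\Xi)\rangle.$$

By the first paragraph, $\Xi$ and $\Psi\Xi$ belong to $\mathcal K_1$. Hence $A\Xi=P_aI(P_b\Xi)$. Apply Lemma A.3 on the left and Lemma A.1 on the right. With $\sigma^2=\mathbb E_a[(A\Xi)^2]>0$, we get

$$\sigma^2\,\mathbb E_a[\Psi^2V]=\tau_a(AA^*)\,\mathbb E_a[\Psi^2].$$

The choice $\Psi=1$ shows that $\sigma^2=\tau_a(AA^*)$. For the other choice, $\mathbb E_a[\Psi^2\mid V]=(1+V)^{-1/2}$, because $T\sim\mathcal N(0,V)$ given $V$. Using also $\mathbb E_a[V]=1$, we obtain

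$$\mathbb E_a\Big[(V-1)\big((1+V)^{-1/2}-2^{-1/2}\big)\Big]=0.$$

The integrand is strictly negative unless $V=1$. Hence $V=1$ almost surely. ∎

### B.2. Proof of Theorem 4.3

We use the conditioning technique of [Bol14], as adapted to Haar matrices in [RSF19, Tak17]. It rests on two facts [Fan22, Propositions F.1 and F.2], which we apply in each block.

- Given its action on a subspace, a Haar matrix is a uniformly random isometry between the orthogonal complements.
- A uniform vector on a sphere of radius $(\sigma+o(1))\sqrt n$, in a subspace of bounded codimension, has $W_2$ limit $\mathcal N(0,\sigma^2)$. This limit is independent of that of any previously fixed convergent family.

Let $\tilde{\mathbf X}=\mathbf O^\top\mathbf X\mathbf O$, so that $w(\tilde{\mathbf X})=\mathbf O^\top w(\mathbf X)\mathbf O$. We condition on $(\mathbf X,\mathbf E)$ and on a growing list of pairs $(\mathbf x_i,\mathbf O\mathbf x_i)$. Each $\mathbf x_i$ is supported on one block, and the list starts with the non-zero vectors $P_a\mathbf u_*$. We maintain two properties.

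1. The $\mathbf x_i$ and $\mathbf E$ have a joint $W_2$ limit, in which the limits of the $\mathbf x_i$ are linearly independent.
2. $n^{-1}\mathbf x_i^\top w(\tilde{\mathbf X})\mathbf x_j$ converges to a constant for all $i,j,w$.

We process new vectors $\mathbf x$ of two types, each supported on one block $a$. Write $\mathbf x=\mathbf x_\parallel+\mathbf x_\perp$, where $\mathbf x_\parallel$ is the projection onto the span of the list. For both types, properties 1 and 2 imply that the coefficients of $\mathbf x_\parallel$ converge and that $n^{-1}\|\mathbf x_\perp\|^2\to\sigma^2$ for some constant $\sigma$. If $\sigma=0$, then $\mathbf x$ is within $o(\sqrt n)$ of a fixed linear combination of the list, and we leave the list unchanged. If $\sigma>0$, we append $\mathbf x$.

*Type I: $\mathbf x$ is an admissible function of the list and $\mathbf E$.* Property 1 persists. The vector $\mathbf x_\perp$ is known, so $\mathbf O\mathbf x_\perp$ is uniform on a sphere in a subspace of block $a$ of bounded codimension. Chebyshev's inequality gives

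$$n^{-1}\mathbf x_\perp^\top w(\tilde{\mathbf X})\mathbf x_i\to0,\qquad n^{-1}\mathbf x_\perp^\top w(\tilde{\mathbf X})\mathbf x_\perp\to\sigma^2\tau_a(w). \tag{B.1}$$

So property 2 persists.

*Type II: $\mathbf x=P_a\tilde{\mathbf X}\mathbf x'$, where $\mathbf x'$ is a fixed linear combination of the list.* Property 2 persists. The vector $\mathbf O\mathbf x_\perp$ is known, so $\mathbf x_\perp$ is uniform on a sphere. On block $a$, its limit is Gaussian and independent of the previous limits. So property 1 persists.

Now run any algorithm on $\tilde{\mathbf X}$. Suppose inductively that its inputs and outputs before time $t$ are within $o(\sqrt n)$ of fixed combinations of the list, and that the limits of the list span $\mathcal V_{t-1}$. Evaluate $u_t$ at these combinations and process its blocks as Type I. Then process the blocks of the corresponding product as Type II. All errors remain $o(\sqrt n)$, since $u_t$ is Lipschitz and $\tilde{\mathbf X}$ is bounded.

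This continues the induction. It also shows that $Y_t$ is an element of $\mathcal V_{t-1}+\mathcal DU_t$, plus a variable that is centered Gaussian and independent of the past given $\ell$. Hence linear bias holds.

Applying (B.1) at the first step identifies $\tau$. The functional $\nu$ is unchanged because $\mathbf O\mathbf u_*=\mathbf u_*$. Finally, a Gaussian scale mixture is Gaussian only if its scale is constant, so $V=1$ in Lemma A.3. ∎

## Appendix C. Proofs for symmetric matrices

### C.1. The state evolution

Take $L=1$. The proof of Lemma A.1 shows that $\tau$ is integration against the spectral measure $\mu$ of $\mathsf X$ at any unit vector of $\mathcal K_0$. This proves Theorem 3.3(a).

For (b), the choice $B=R(\Phi)$ gives $H=h(\Phi,\lambda)$, which solves (4.2) by (2.2). Then (A.4) becomes

$$U=q(\Phi,\mathsf X)(N+cU_*),\qquad F=h(\Phi,\mathsf X)(N+cU_*).$$

By (2.3), $\int h\,d\nu=\alpha\theta$. Lemma A.2 therefore gives $d=\theta(\Phi)c$ and $m=\mathbb E[FU_*]=\alpha(\Phi)d$, as in (3.2).

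For a series $p(x,y)=\sum p_{jl}x^jy^l$, write $p[M]=\sum p_{jl}\Phi^jM(\Phi^l)^\top$. Products of series act by composition. Let $\Gamma=\mathbb E[NN^\top]$, and abbreviate $q_x=q(x,\lambda)$ and $h_x=h(x,\lambda)$. Lemma A.2 gives

$$\Delta=\mu(q_xq_y)[\Gamma]+\nu(q_xq_y)[cc^\top],\qquad \mathbb E[FF^\top]=\mu(h_xh_y)[\Gamma]+\nu(h_xh_y)[cc^\top]. \tag{C.1}$$

Evaluating $h_yq_x-h_xq_y$ with each of the two expressions for $h$ in (2.1) shows that

$$(x-y)h_xh_y=(R(x)-R(y))\,q_xq_y+h_x-h_y.$$

Let $\partial R=(R(x)-R(y))/(x-y)=\sum\kappa_{j+l+2}x^jy^l$, and define $\partial\alpha$ in the same way. Integrating the last identity and using (2.2)–(2.3),

$$\mu(h_xh_y)=\partial R\cdot\mu(q_xq_y),\qquad \nu(h_xh_y)=\partial R\cdot\nu(q_xq_y)+\big(\partial\alpha+\alpha(x)\alpha(y)\big)\theta(x)\theta(y).$$

Substituting into (C.1) yields

$$\mathbb E[FF^\top]=\partial R[\Delta]+\partial\alpha[dd^\top]+mm^\top.$$

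Since $\Sigma=\mathbb E[FF^\top]-mm^\top$, this proves (b).

For (c), note that $F'_s-J_s=\mathbb E[F'_s\mid\mathcal F_{s-1}]$. By the hypothesis and induction, this lies in $\mathcal G_{s-1}$. Comparing with (A.3),

$$\sum_s(b_{ts}-b'_{ts})U_s=F'_t-F_t\in\mathcal G_{t-1}=\operatorname{span}(U_*,F_{<t}).$$

Linear independence gives $b'_{ts}=b_{ts}$.

We can now prove Theorem 3.5. Its first claim follows from Theorem 4.3 and part (b), and this claim also gives (ii)$\Rightarrow$(iii). Theorem 4.3 gives (iii)$\Rightarrow$(i). Theorem 4.2 and part (b) give (i)$\Rightarrow$(ii). ∎

### C.2. Every set of parameters occurs

On $[0,1]$ with Lebesgue measure, realize $(E,V)$ and an independent i.i.d. standard Gaussian sequence $(G_i)$. Let $\mathcal G$ be the closed span of the variables $\sqrt VG_i$. Let $\mathcal M$ be the orthogonal complement of $\mathbb RU_*\oplus\mathcal G$ in $L^2[0,1]$.

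Write $L^2_0$ for mean-zero functions. The space $L^2_0(\nu)\oplus(L^2_0(\mu)\otimes\mathcal M)$ is separable and infinite-dimensional, and so is $\mathcal G$. Hence there is a unitary map

$$L^2(\nu)\oplus(L^2(\mu)\otimes\mathcal M)\to L^2[0,1]$$

that sends $1\mapsto U_*$, sends $1\otimes N\mapsto N$, and sends the mean-zero part onto $\mathcal G$. Without a signal, omit $L^2(\nu)$. Let $\mathsf X$ be the image of multiplication by $\lambda$. For every polynomial $p$ and every $N\in\mathcal M$,

$$p(\mathsf X)N\in\mu(p)N+\mathcal G,\qquad p(\mathsf X)U_*\in\nu(p)U_*+\mathcal G. \tag{C.2}$$

Run (1.1) with the operator $\mathsf X$ and the coefficients (3.2). Suppose $F_s\in\mathbb RU_*+\mathcal G$ for $s<t$. Integration by parts given $(E,V)$ shows that $U_t-\sum_s\Phi_{ts}F_s\perp\mathcal G$, so $N_t\in\mathcal M$. Then (A.4), (2.2) and (C.2) give $F_t\in\mathbb RU_*+\mathcal G$.

Given $(E,V)$, the elements of $\mathcal G$ are jointly Gaussian with covariance $V\langle\cdot,\cdot\rangle$. Therefore $\mathbb E[F_t\mid F_{<t},E,V]$ is a linear combination of $(U_*,F_{<t})$ with constant coefficients. This implies (1.3).

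It remains to pass to matrices. Let $\Pi_n$ average over the $n$ equal subintervals of $[0,1]$, and identify its range with $\mathbb R^n$. Set $\mathbf X=\Pi_n\mathsf X\Pi_n$ and $\mathbf E=\Pi_nE$. We have $\Pi_n\to\mathrm{Id}$ strongly, and the non-linearities are Lipschitz. By induction, the iterates of any algorithm converge in $L^2[0,1]$ to those driven by $\mathsf X$, and hence also in $W_2$.

So $(\mathbf X,\mathbf E)$ has linear bias. By (C.2) and the law of large numbers defining $V$ in Lemma A.3, its parameters are the prescribed ones. This completes the proof of Theorem 3.3. ∎

### C.3. Unbiasedness given the side information is not enough

Let $\Pi=\mathbb E[\,\cdot\mid E]$, and let $\mathsf G$ be an isometry from $L^2(E)$ onto a centered Gaussian space independent of $E$. Set $\mathsf X=\mathsf G\Pi+(\mathsf G\Pi)^*$, take no signal, and discretize as in Appendix C.2.

By induction, each $U_t$ is a function of $E$ and of the variables $\mathsf G\Pi U_s$ with $s<t$. Its projection onto the Gaussian space is therefore $\sum_{s<t}b_{ts}\mathsf G\Pi U_s$ for some constants $b_{ts}$. Hence $\Pi Y_t=\sum_{s<t}b_{ts}\Pi U_s$, and these coefficients give $\mathbb E[F_t\mid E]=0$ for every algorithm.

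However, the input $U_1=1$ gives $Y_1\sim\mathcal N(0,1)$, so (3.3) would require $\kappa_1=0$, $\kappa_2=1$ and $V=1$. The input $U_2=\cos Y_1-\mathbb E[\cos Y_1]$ then has $\Phi_{21}=0$ and $F_2=Y_2=0$. Formula (3.2) would give $F_2$ the positive variance $\mathbb E[U_2^2]$, so the state evolution fails. ∎

## References

[BLS96] M. Bożejko, M. Leinert, R. Speicher. Convolution and limit theorems for conditionally free random variables. *Pacific J. Math.* 175, 1996.

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[BS22] Á. Backhausz, B. Szegedy. Action convergence of operators and graphs. *Canad. J. Math.* 74, 2022.

[DLM24] R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

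[DLS23] R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.* 51, 2023.

[DMM09] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.* 106, 2009.

[DSL22] R. Dudeja, S. Sen, Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

[Eat86] M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.* 20, 1986.

[Fan22] Z. Fan. Approximate Message Passing algorithms for rotationally invariant matrices. *Ann. Statist.* 50, 2022. arXiv:2008.11892.

[GJKP26] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

[Har82] C. D. Hardin. On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* 61, 1982.

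[JM13] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* 2, 2013.

[Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles.* Springer, 2005.

[LM24] S. Liu, J. Ma. Unifying AMP algorithms for rotationally-invariant models. arXiv:2412.01574.

[OCW16] M. Opper, B. Çakmak, O. Winther. A theory of solving TAP equations for Ising models with general invariant random matrices. *J. Phys. A* 49, 2016.

[RSF19] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory* 65, 2019.

[Spe98] R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. Amer. Math. Soc.* 132, 1998.

[Tak17] K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *Proc. IEEE ISIT*, 2017.

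[WZF22] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.
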